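# Minimax Regret of Online Robust MDPs with KL and χ² Divergences under a Bounded Visitation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online robust Markov decision process (RMDP), the agent collects data under nominal dynamics but is evaluated under worst-case dynamics. He, Liu, Wang and Xu (2025) showed that the supremal visitation ratio $C_{vr}$ controls this problem. Their upper and lower bounds agree only in $C_{vr}$ and the number of episodes $K$. We give one algorithm, valid for every $f$-divergence constraint or regularizer, whose regret in all six of their settings is $\widetilde{\mathcal O}(\sqrt{\Gamma C_{vr}SAH^3K})$ with no burn-in term. The factor $\Gamma$ is explicit and does not depend on $S$ or $A$. For the KL and $\chi^2$ divergences, both constrained and regularized, we prove lower bounds that match in all parameters up to logarithmic factors, over stated parameter ranges. In particular, the factor $e^{H/\beta}$ in the previous KL-regularized bound becomes $e^{H/(4\beta)}$, and this exponent is optimal.

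## 1 Introduction

A policy is often deployed under dynamics that differ from those it was trained on. RMDPs model the difference by an adversary who perturbs the transitions. In a constrained RMDP (CRMDP), the adversary stays within divergence $\rho$ of the nominal kernel (Iyengar, 2005). In a regularized RMDP (RRMDP), it pays $\beta$ times the divergence (Yang et al., 2023; Zhang et al., 2024a).

Online learning is difficult because the adversary can steer the process toward states that training rarely reaches. He et al. (2025) measure this effect by $C_{vr}$, the largest ratio of a worst-case visitation probability to its nominal counterpart. They bound the regret of their algorithm ORBIT for the total variation (TV), KL and $\chi^2$ divergences, and they prove a lower bound $\Omega(\sqrt{C_{vr}K})$. The remaining gap is polynomial in the number of states and the horizon, and exponential for KL regularization. We therefore ask:

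*What is the minimax regret of an online RMDP with a given visitation ratio?*

To compare results, write the leading term of a regret bound as $\widetilde{\mathcal O}(\sqrt{\Gamma\,C_{vr}SAH^3K})$. Let $C_{MP}$ be a lower bound on the positive nominal transition probabilities.

| Setting | $\Gamma$ in He et al. (2025) | $\Gamma$ in this paper | Lower bound |
|---|---|---|---|
| CRMDP-$\chi^2$ | $(1+\rho)S^2H$ | $1+\rho H$ | Theorem 5.5 |
| CRMDP-KL | $SH/(\rho C_{MP})^2$ | $1+(e^\rho-1)H+\rho(1\wedge\rho H)/C_{MP}$ | Theorem 5.5 |
| RRMDP-$\chi^2$ | $(1+H/\beta)^2S^2H$ | $1+H/\beta$ | Theorem 5.8 |
| RRMDP-KL | $S\beta^2e^{2H/\beta}/H$ | $e^{H/(2\beta)}$ | Theorem 5.8 |
| CRMDP-TV | $S^2H$ | $1\wedge\frac1{\rho H}$ | not studied |
| RRMDP-TV | $SH$ | $1\wedge\frac{1+\beta}{H}$ | not studied |

The CRMDP-KL row is compared for $\rho\le\ln(1/C_{MP})$, beyond which the uncertainty set stops growing.

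We make three contributions.

- We prove a regret bound for every penalty that satisfies the data processing inequality. The algorithm needs no divergence-specific bonus and no knowledge of $C_{vr}$ or $C_{MP}$.
- We derive the six rates in the table, for every $K\ge1$. Our focus is KL and $\chi^2$. The TV rows are included for completeness.
- We construct one family of hard instances that shows the four KL and $\chi^2$ rates to be optimal up to logarithmic factors.

**Notations.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a_+=a\vee0$, and $PV=\sum_sP(s)V(s)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\widetilde{\mathcal O}$ also hides logarithms. The KL divergence between Bernoulli laws is $\mathrm{kl}(v\|u)$. Both $\mathrm{KL}(W\|P)$ and $\chi^2(W\|P)$ are infinite unless $W\ll P$, while $\mathrm{TV}(W,P)=\frac12\|W-P\|_1$. The span of $V$ is $\max V-\min V$. We set $0/0=0$.

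## 2 Related Work

**Online RMDPs.** Liu and Xu (2024) and Lu et al. (2024) treat TV uncertainty under fail-state or vanishing-value assumptions. He et al. (2025) is the closest work, and we adopt its model and assumptions. Ghosh et al. (2026) study robust games with function approximation under a different complexity measure.

Ghosh et al. (2025) state tabular bounds without a coverage condition. Their KL bound contains a factor exponential in $H^2$. Their $\chi^2$ bound is $\widetilde{\mathcal O}(\sqrt{(1+\rho)SAH^4K})$, which Remark 5.6 shows cannot hold for all instances.

**Generative models.** A factor analogous to $1+\rho H$ appears in the study of $\chi^2$ uncertainty by Shi et al. (2023). Wang et al. (2026) study discounted KL-constrained problems. With effective horizon $H$, $1/H\le\rho\le1$ and small $C_{MP}$, their upper and lower bounds carry the factors $\sqrt\rho/C_{MP}$ and $\rho^2/(HC_{MP})$. In our episodic online model both bounds carry $\rho/C_{MP}$.

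**Risk-sensitive RL.** KL regularization corresponds to entropic risk (Zhang et al., 2024a), studied online by Fei et al. (2021) and Essakine and Vernade (2026). Our results determine the exponent under a bound on $C_{vr}$.

**Techniques that we borrow.** Optimism by shifting an empirical distribution function appears in Keramati et al. (2020) and Liang and Luo (2023). We shift on the classical variance-stabilizing arcsine scale. The union bound over doubling schedules in Lemma A.4 adapts the profile argument of Zhang et al. (2024b). The total variance argument follows Azar et al. (2017), and it has been applied to worst-case kernels by Shi et al. (2023) and Wang et al. (2026). Our hard instances use the waiting state and tree of Domingues et al. (2021) and the rare critical state of He et al. (2025).

## 3 Preliminaries

There are $S$ states, $A$ actions and $H$ steps. A triple $x=(h,s,a)$ has an unknown nominal transition $P_x\in\Delta(\mathcal S)$. It yields a reward in $[0,1]$ with unknown mean $r_x$.

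**Penalties.** A function $\alpha(W\|P)\in[0,\infty]$ on pairs of distributions is *admissible* if it is lower semicontinuous in $W$, satisfies $\alpha(P\|P)=0$, and obeys
$$\alpha(W\mathsf M\,\|\,P\mathsf M)\le\alpha(W\|P)\quad\text{for every Markov kernel }\mathsf M\text{ on }\mathcal S.\tag{1}$$
Its robust expectation is
$$\sigma_P(V)=\min_{W\in\Delta(\mathcal S)}\{WV+\alpha(W\|P)\}\in[\min V,\;PV].$$

**CRMDPs and RRMDPs.** Let $D_f$ be an $f$-divergence. A CRMDP has $\alpha=0$ when $D_f(W\|P)\le\rho$ and $\alpha=\infty$ otherwise. An RRMDP has $\alpha=\beta D_f$. Both penalties are admissible.

The robust value of a Markov policy $\pi$ satisfies $V^\pi_{H+1}=0$ and
$$V_h^\pi(s)=\sum_a\pi_h(a|s)\big[r_x+\sigma_{P_x}(V^\pi_{h+1})\big],\qquad x=(h,s,a).$$
The optimal value $V^*$ satisfies the same recursion with a maximum over $a$ (Iyengar, 2005; Yang et al., 2023). For other admissible penalties, these recursions define the values.

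**Learning goal.** In episode $k$, the agent chooses $\pi^k$ and runs it in the nominal environment from a state $s_1$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1)-V_1^{\pi^k}(s_1)\big].$$
The upper-bound proofs also allow the initial state to vary, provided the coefficients in Definition 5.1 are maximized over it.

## 4 Arcsine-Shifted Robust Iteration (ASRI)

Fix $\delta\in(0,1)$ and define
$$L=\ln(24S^2AHK/\delta),\qquad\theta(u)=\arcsin\sqrt u,\qquad\psi_\epsilon(u)=\sin^2\big((\theta(u)-\epsilon)_+\big).$$
Given $P$ and $V$, sort the states by increasing $V$, and let $E_i$ consist of the first $i$ states. Let $\mathrm{Shift}_\epsilon(P,V)$ be the distribution that gives mass $\psi_\epsilon(P(E_i))$ to $E_i$ for each $i<S$. All ties are broken by a fixed rule.

**Algorithm 1 (ASRI).** For $k=1,\dots,K$:

1. Let $n_x^k$ count the visits to $x$ before episode $k$. Let $m_x^k$ be the largest element of $\{0,1,2,4,\dots\}$ not exceeding $n_x^k$. Set $b_x^k=\sqrt{L/(m_x^k\vee1)}$.
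2. Compute the empirical reward $\widehat r_x^k$ and transition $\widehat P_x^k$ from the first $m_x^k$ visits. If $m_x^k=0$, use zero and the uniform distribution.
3. Set $\widehat V^k_{H+1}=0$. For $h=H,\dots,1$ and each $x=(h,s,a)$, set
$$\widetilde P_x^k=\mathrm{Shift}_{b_x^k}(\widehat P_x^k,\widehat V^k_{h+1}),\qquad\widehat Q_h^k(s,a)=\min\{1,\widehat r_x^k+b_x^k\}+\sigma_{\widetilde P_x^k}(\widehat V_{h+1}^k),$$
and $\widehat V_h^k(s)=\max_a\widehat Q_h^k(s,a)$.
4. Run the greedy policy $\pi^k$.

### 4.1 Algorithm Interpretation

ASRI moves the center of the uncertainty set toward high-value states and then applies an ordinary robust backup. By induction, $0\le\widehat V_h^k\le H-h+1$. Apart from sorting, each backup solves the same type of convex problem as ORBIT. The backward pass changes at most $SAH(1+\log_2K)$ times.

The usual way to remove an extra $\sqrt S$ from a regret bound compares an estimation error with a small multiple of a nominal expectation. In an RMDP, this would propagate errors along a mixture of nominal and worst-case kernels, which $C_{vr}$ does not control. We instead realize the shift as a Markov kernel and apply that kernel to the adversary's transition as well (Lemma A.2). By (1), the penalty does not increase. Errors therefore propagate only along the true worst-case kernel of $\pi^k$.

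## 5 Theoretical Results

### 5.1 Learnability under General Penalties

**Definition 5.1.** For each policy $\pi$, fix a minimizer $W_x^\pi$ in $\sigma_{P_x}(V^\pi_{h+1})$. Let $d_x^\pi$ and $q_x^\pi$ be the probabilities that $\pi$ visits $x$ under $P$ and $W^\pi$, respectively. The supremal visitation ratio of He et al. (2025) is $C_{vr}=\sup_{\pi,x}q_x^\pi/d_x^\pi$. We also define
$$\Xi=\max_\pi\sum_x\frac{(q_x^\pi)^2}{d_x^\pi}\chi^2(W_x^\pi\|P_x),\qquad C_2=\max_\pi\sum_x\frac{(q_x^\pi)^2}{d_x^\pi}\big(1+\chi^2(W_x^\pi\|P_x)\big).$$
These two maxima range over deterministic policies, and the sums range over $x$ with $q_x^\pi>0$.

**Theorem 5.2 (General regret upper bound).** For every admissible penalty and every $K\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\lesssim L^2\sqrt{\min\{C_{vr}+\Xi,\;C_2\}\,SAH^3K}.$$

The bound in terms of $C_2$ requires only a second moment of the visitation ratio.

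### 5.2 Regret Bound for Constrained Robust MDPs

As in He et al. (2025), the KL-constrained case uses one more assumption.

**Assumption 5.3.** Every positive nominal transition probability exceeds $C_{MP}>0$.

**Theorem 5.4 (CRMDP regret upper bounds).** Suppose $C_{vr}<\infty$, and for KL suppose that Assumption 5.3 holds. For every $K\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\lesssim L^2\sqrt{\Gamma\,C_{vr}SAH^3K},\tag{2}$$
where
$$\Gamma=\begin{cases}1+\rho H&(\chi^2),\\[2pt]1+(e^\rho-1)H+\rho(1\wedge\rho H)/C_{MP}&(\mathrm{KL}),\\[2pt]1\wedge\frac1{\rho H}&(\mathrm{TV},\ \rho\le1).\end{cases}$$

Consequently, the average suboptimality of $\pi^1,\dots,\pi^K$ is at most $\varepsilon$ after $\widetilde{\mathcal O}(\Gamma C_{vr}SAH^3/\varepsilon^2)$ episodes.

For both lower-bound theorems, assume $S\ge5$, $A\ge2$, $H\ge20\log_2S$ and $C\ge2$. With $\Gamma$ taken from the corresponding upper bound, put
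$$\mathcal R=\min\big\{HK,\ \sqrt{\Gamma CSAH^3K}\big\}.$$

**Theorem 5.5 (CRMDP regret lower bounds).** In each case below, for every algorithm there is a CRMDP with known rewards and $C_{vr}\le C$ on which the stated bound holds.

- ($\chi^2$) If $C\le2(1+\rho)^{\lfloor H/5\rfloor}$, then $\mathbb E[\mathrm{Regret}(K)]\gtrsim\mathcal R/\sqrt{\ln S}$.
- (KL) Suppose $C\le2e^{\rho\lfloor H/5\rfloor}$ and $C_{MP}\le\frac1{16}e^{-2\rho}\min\{1/H,\rho^2H\}$. If $\rho H<1$, suppose also that $K\ge CSA/C_{MP}$. Then the instance satisfies Assumption 5.3 and
$$\mathbb E[\mathrm{Regret}(K)]\gtrsim\frac{\mathcal R}{\ln S\,\ln^2(1/C_{MP})}.$$

**Remark 5.6.** Neither assumption can be dropped. For $\chi^2$, take $\rho=1$, $S=5$, $A=2$ and $K=C=2^{\lfloor H/5\rfloor}$. The regret is then of order $HK$. Thus no bound of the form $\widetilde{\mathcal O}(\mathrm{poly}(S,A,H)\sqrt K)$ holds without a coverage condition. For KL, take $\rho=1$, $C=2$ and $C_{MP}=1/K$ with $K$ large. The regret is linear in $K$ up to logarithms, although $C_{vr}\le2$.

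Some upper limit on $C$ in the $\chi^2$ case is also necessary. Appendix B shows that $C_2\le H(1+\rho)^H$, so Theorem 5.2 bounds the regret however large $C_{vr}$ is.

### 5.3 Regret Bound for Regularized Robust MDPs

**Theorem 5.7 (RRMDP regret upper bounds).** Suppose $C_{vr}<\infty$. For every $K\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies (2) with
$$\Gamma=\begin{cases}1+H/\beta&(\chi^2),\\[2pt]e^{H/(2\beta)}&(\mathrm{KL}),\\[2pt]1\wedge\frac{1+\beta}H&(\mathrm{TV}).\end{cases}$$

**Theorem 5.8 (RRMDP regret lower bounds).** In each case below, for every algorithm there is an RRMDP with known rewards and $C_{vr}\le C$ on which the stated bound holds.

- ($\chi^2$) If $C\le2(1+\frac1{4\beta})^{\lfloor H/5\rfloor}$, then $\mathbb E[\mathrm{Regret}(K)]\gtrsim\mathcal R$.
- (KL) If $\beta\ge\log_2S$ and $C\le2e^{H/(2\beta)}$, then $\mathbb E[\mathrm{Regret}(K)]\gtrsim\mathcal R/(1+\ln\Gamma)^{3/2}$.

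**Remark 5.9.** The half horizon in the KL exponent has a simple cause. Late in an episode little reward remains, so the adversary tilts each transition less. Early in an episode all paths into a state have collected similar rewards, so a strongly tilted path would force a large $C_{vr}$. The two restrictions meet at step $H/2$.

## 6 Conclusion

We determined the minimax regret of online KL and $\chi^2$ RMDPs with bounded visitation ratio, up to logarithmic factors, in the ranges of Theorems 5.5 and 5.8. One algorithm attains all four rates. Our upper bounds also hold outside those ranges, but we do not claim that they are tight there. Removing the logarithmic factors remains open.

## References

- Azar, Osband and Munos (2017). Minimax regret bounds for reinforcement learning. ICML.
- Domingues, Ménard, Kaufmann and Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT.
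- Essakine and Vernade (2026). Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717.
- Fei, Yang, Chen and Wang (2021). Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. NeurIPS.
- Ghosh, Atia and Wang (2025). ORVIT: Near-optimal online distributionally robust reinforcement learning. arXiv:2508.03768.
- Ghosh, Atia and Wang (2026). Interactive distributionally robust multi-agent learning with general function approximation. arXiv:2609.32048.
- He, Liu, Wang and Xu (2025). Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. ICML; arXiv:2511.05396.
- Iyengar (2005). Robust dynamic programming. Mathematics of Operations Research.
- Keramati, Dann, Tamkin and Brunskill (2020). Being optimistic to be conservative: Quickly learning a CVaR policy. AAAI.
- Liang and Luo (2023). Regret bounds for risk-sensitive reinforcement learning with Lipschitz dynamic risk measures. arXiv:2306.02399.
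- Liu and Xu (2024). Distributionally robust off-dynamics reinforcement learning: Provable efficiency with linear function approximation. AISTATS.
- Lu, Zhong, Zhang and Blanchet (2024). Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms. arXiv:2404.03578.
- Shi, Li, Wei, Chen, Geist and Chi (2023). The curious price of distributional robustness in reinforcement learning with a generative model. NeurIPS.
- Wang, Deng, Bastian and Zou (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
- Yang, Wang, Kozuno, Jordan and Zhang (2023). Robust Markov decision processes without model estimation. Preprint.
- Zhang, Hu and Li (2024a). Soft robust MDPs and risk-sensitive MDPs: Equivalence, policy gradient, and sample complexity. ICLR.
- Zhang, Chen, Lee and Du (2024b). Settling the sample complexity of online reinforcement learning. COLT; arXiv:2307.13586.

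## A Proof of Theorem 5.2

### A.1 One-Step Lemmas

For a fixed $V:\mathcal S\to[0,H]$, write
$$F_P(t)=P(V\le t),\qquad J(P)=\int\sqrt{F_P(1-F_P)}\,dt.$$
Integrals of distribution functions range over $[\min V,\max V)$.

**Lemma A.1 (Comparison).** Suppose $V\le V'$ and $P'(V'\le t)\le P(V\le t)$ for all $t$. Then $\sigma_P(V)\le\sigma_{P'}(V')$.

*Proof.* The quantile coupling gives $Y\sim P$ and $Y'\sim P'$ with $V(Y)\le V'(Y')$. If $P'(s)>0$, let $\mathsf M(s,\cdot)$ be the law of $Y$ given $Y'=s$. Otherwise let it be the point mass at $s$. Then $P'\mathsf M=P$ and $\mathsf MV\le V'$. For every $W$, (1) gives
$$\sigma_P(V)\le W\mathsf MV+\alpha(W\mathsf M\|P'\mathsf M)\le WV'+\alpha(W\|P').$$
Minimize over $W$. ∎

**Lemma A.2 (Transfer).** Suppose $V$ has span at most $B$ and $F_{\widetilde P}(t)\ge\psi_\epsilon(F_P(t))$ for all $t<\max V$. For $W$ with $\alpha(W\|P)<\infty$, put
$$\mathrm{err}=\sigma_{\widetilde P}(V)-WV-\alpha(W\|P).$$

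- (a) If $W\ll P$, then $\mathrm{err}\le2\epsilon\Phi+B\epsilon^2$, where $\Phi=\int F_W\sqrt{(1-F_P)/F_P}\,dt$.
- (b) For a TV constraint or regularizer, the same bound holds with $\Phi=J(P)$, without requiring $W\ll P$.
- (c) If $W\ll P$, then $\mathrm{err}\le2\epsilon H\sqrt{1+\chi^2(W\|P)}$.

*Proof.* For $0<u\le1$ and $\epsilon\le\pi/2$,
$$\psi_\epsilon(u)/u=\big(\cos\epsilon-\sin\epsilon\sqrt{(1-u)/u}\big)_+^2.$$
For larger $\epsilon$ the ratio is zero. In both cases it is nondecreasing in $u$. We also have $\sqrt{\psi_\epsilon(u)}\ge\sqrt u-\epsilon$, and $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$. Hence
$$1-\psi_\epsilon(u)/u\le\min\big\{\epsilon^2+2\epsilon\sqrt{(1-u)/u},\ 2\epsilon/\sqrt u\big\}.\tag{3}$$

Set $R(t)=\psi_\epsilon(F_P(t))/F_P(t)$ for $t<\max V$, and $R(t)=1$ otherwise. This is a distribution function that jumps only at values of $V$. It is therefore the distribution function of $V(Y)$ for some random state $Y$.

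Let $\mathsf M$ draw an independent copy of $Y$ and move from $s$ to $Y$ exactly when $V(Y)>V(s)$. Then $F_{\mu\mathsf M}=F_\mu R$ for every distribution $\mu$. In particular $F_{P\mathsf M}\le F_{\widetilde P}$, so Lemma A.1 and (1) give
$$\sigma_{\widetilde P}(V)\le\sigma_{P\mathsf M}(V)\le W\mathsf MV+\alpha(W\|P).$$
Thus $\mathrm{err}\le\int F_W(1-R)\,dt$. Part (a) follows from (3). So does part (c), since $F_W^2/F_P\le1+\chi^2(W\|P)$ by Cauchy–Schwarz.

For (b), use $W'=(W\wedge P)\mathsf M+(W-P)_+$ in place of $W\mathsf M$. Both $W'$ and $P\mathsf M$ dominate the measure $(W\wedge P)\mathsf M$. Therefore $\mathrm{TV}(W',P\mathsf M)\le\mathrm{TV}(W,P)$. Since $\mathsf MV\ge V$,
$$\mathrm{err}\le W'V-WV\le P(\mathsf MV-V)=\int F_P(1-R)\,dt.$$
Apply (3) again. ∎

### A.2 Concentration

For each $x$, generate in advance an independent stream of $K$ i.i.d. pairs of reward and next state. The $i$th visit to $x$ reveals the $i$th pair. This leaves the law of the interaction unchanged. Put $X=SAH$.

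**Lemma A.3 (Optimism).** With probability at least $1-\delta/3$, we have $|\widehat r_x^k-r_x|\le b_x^k$ and $\widehat V_h^k\ge V_h^*$ for all $k$, $x$ and $h$.

*Proof.* Apply Hoeffding's inequality and Lemma E.1, with a union bound over $x$, the sample sizes and the level sets of $V^*_{h+1}$. Except with probability $XK(S+2)e^{-L}\le\delta/3$, the reward bound holds and
$$\psi_{b_x^k}\big(\widehat P_x^k(V_{h+1}^*\le t)\big)\le P_x(V_{h+1}^*\le t)\quad\text{for all }k,x,t.$$
Both statements are automatic when $m_x^k=0$, because $\sqrt L>\pi/2$.

Suppose $\widehat V_{h+1}^k\ge V_{h+1}^*$. For $t<\max\widehat V^k_{h+1}$, monotonicity of $\psi$ gives
$$\widetilde P_x^k(\widehat V_{h+1}^k\le t)\le P_x(V_{h+1}^*\le t).$$
For all other $t$, both sides equal one. Lemma A.1 and the reward bound now give $\widehat V_h^k\ge V_h^*$. Backward induction completes the proof. ∎

The next lemma handles the dependence between $\widehat V^k_{h+1}$ and $\widehat P^k_x$.

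**Lemma A.4 (Total squared error).** With probability at least $1-2\delta/3$, there are numbers $\epsilon_x^k\ge b_x^k$ such that
$$\widetilde P_x^k(\widehat V_{h+1}^k\le t)\ge\psi_{\epsilon_x^k}\big(P_x(\widehat V_{h+1}^k\le t)\big)\quad\text{for all }t<\max\widehat V^k_{h+1}.\tag{4}$$
Moreover, $\mathcal E_k=\sum_xd_x^{\pi^k}(\epsilon_x^k)^2$ satisfies $\sum_k\mathcal E_k\lesssim XL^3$.

*Proof.* Let $\mathcal N=\{0\}\cup\{2^j:0\le j\le\log_2K\}$. For a deterministic $m\in\mathcal N^X$, run the backward pass on the first $m_x$ entries of each stream, and call the result $\widehat V^m$. The function $\widehat V^m_{h+1}$ depends only on streams at steps greater than $h$. Define
$$Z_x^m=m_x\max_t\Big(\theta\big(P_x(\widehat V^m_{h+1}\le t)\big)-\theta\big(\widehat P^m_x(\widehat V^m_{h+1}\le t)\big)\Big)_+^2.$$

A *chain* runs from the smallest vector of $\mathcal N^X$ to the largest, raising one coordinate by one level at each move. It has $N=X(|\mathcal N|-1)\lesssim XL$ moves, and there are at most $X^N$ chains.

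Fix a chain $c$, and put $Z_x^c=\max_{m\in c}Z_x^m$ and $U=(N+1)S$. Condition on the streams at steps greater than $h$. The variables $Z_x^c$ at step $h$ are then independent, and Lemma E.1 gives $\Pr(Z_x^c>z)\le Ue^{-z}$. Each therefore has conditional moment
$$\mathbb E\,e^{Z_x^c/2}\le\int_0^\infty(1\wedge Uy^{-2})\,dy=2\sqrt U.$$
Integrating out steps $1,2,\dots,H$ in that order yields $\mathbb E\exp(\frac12\sum_xZ_x^c)\le(2\sqrt U)^X$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ every chain satisfies
$$\sum_xZ_x^c\le X\ln(4U)+2N\ln X+2\ln(3/\delta)\lesssim XL^2.\tag{5}$$

The realized vectors $m^1\le\dots\le m^K$ lie on some chain $c$. Set
$$\epsilon_x^k=\frac{\sqrt L+\sqrt{Z_x^c}}{\sqrt{m_x^k\vee1}}.$$
Then (4) follows from the definitions of $Z$ and $\psi$. If $m_x^k=0$, both sides of (4) vanish.

Next, fix $x$ and let $Y_k=\mathbf 1\{x\text{ is visited in episode }k\}/(n_x^k\vee1)$. Its conditional mean given the past is $\bar Y_k=d_x^{\pi^k}/(n_x^k\vee1)$, and $\sum_kY_k\le2+\ln K$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i\le k}(\bar Y_i/2-Y_i)$ is a supermartingale. Hence, with probability at least $1-\delta/3$, we have $\sum_k\bar Y_k\lesssim L$ for all $x$.

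Finally, $m_x^k\vee1\ge(n_x^k\vee1)/2$. Together with (5), this gives $\sum_k\mathcal E_k\lesssim L\sum_x(L+Z_x^c)\lesssim XL^3$. ∎

### A.3 Regret Decomposition

Work on the events of Lemmas A.3 and A.4. Fix an episode, put $\pi=\pi^k$, and drop superscripts. Sums range over triples with $q_x>0$. Unless the penalty is TV, assume that $W_x\ll P_x$ at these triples. This holds for KL and $\chi^2$ penalties, and whenever $\Xi$ or $C_2$ is finite.

Let $B\in[1,H]$ bound the spans of all $\widehat V_h^k$. We take $B=H$ except for TV. Let $\Phi_x$ be given by Lemma A.2(a) for $(P_x,W_x,\widehat V_{h+1})$, or by part (b) in the TV proofs of Appendices B and C. Put
$$\alpha_x=\alpha(W_x\|P_x),\qquad e_x=2\epsilon_x(1+\Phi_x)+B\epsilon_x^2,\qquad G=\sum_xq_xe_x.$$
Lemma A.2, (4) and the reward bound give
$$\widehat V_h(s)\le r_x+\alpha_x+W_x\widehat V_{h+1}+e_x.\tag{6}$$
On the other hand, $V_h^\pi(s)=r_x+\alpha_x+W_xV^\pi_{h+1}$. Unrolling both relations and using optimism, we obtain
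$$V_1^*(s_1)-V_1^\pi(s_1)\le H\wedge G,\qquad\sum_xq_x(r_x+\alpha_x)=V_1^\pi(s_1)\le H.\tag{7}$$

**Lemma A.5 (Total variance).** We have
$$\sum_xq_x\mathrm{Var}_{W_x}(\widehat V_{h+1})\le2B(H+G),\qquad\sum_xq_x\big(1+J(W_x)^2\big)\lesssim LB(H+G).$$

*Proof.* Let $U_h=\widehat V_h-\min\widehat V_h\in[0,B]$. Since $\min\widehat V_h\ge\min\widehat V_{h+1}$, (6) implies $U_h(s)-W_xU_{h+1}\le r_x+\alpha_x+e_x$. Shifting the step index and using $U_{H+1}=0$ gives
$$\sum_xq_x\mathrm{Var}_{W_x}(U_{h+1})\le\sum_xq_x\big[U_h(s)^2-(W_xU_{h+1})^2\big]\le2B\sum_xq_x(r_x+\alpha_x+e_x).$$
The first claim follows from (7). The second follows from Lemma E.2 and $\sum_xq_x=H$. ∎

**Lemma A.6.** Let $\Lambda\ge C_{vr}B/H$. Suppose that in every episode
$$\sum_x\frac{q_x^2}{d_x}(1+\Phi_x)^2\lesssim\Lambda LH(H+G).\tag{8}$$
Then $\mathrm{Regret}(K)\lesssim L^2\sqrt{\Lambda SAH^3K}$.

*Proof.* Put $y=\Lambda L\mathcal E_k$. By Cauchy–Schwarz and $q_x\le C_{vr}d_x$, we have $G\lesssim\sqrt{yH(H+G)}+Hy$. Solving gives $G\lesssim H(\sqrt y+y)$, and hence $H\wedge G\lesssim H\sqrt y$. By (7),
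$$\mathrm{Regret}(K)\lesssim H\sqrt{\Lambda LK\textstyle\sum_k\mathcal E_k}.$$
Apply Lemma A.4. ∎

**Proof of Theorem 5.2.** Put $\chi_x=\sqrt{\chi^2(W_x\|P_x)}$, $u=F_{P_x}(t)$ and $v=F_{W_x}(t)$. Data processing gives $|v-u|\le\chi_x\sqrt{u(1-u)}$. For $0<u<1$,
$$v\sqrt{\frac{1-u}u}\le\sqrt{u(1-u)}+\chi_x\le\sqrt{v(1-v)}+2\chi_x.$$
The last step uses $\sqrt{u(1-u)}-\sqrt{v(1-v)}\le|u-v|/\sqrt{u(1-u)}$. The integrand of $\Phi_x$ vanishes when $u\in\{0,1\}$. Hence $\Phi_x\le J(W_x)+2H\chi_x$. By Lemma A.5, (8) holds with $\Lambda=C_{vr}+\Xi$, which proves the first bound.

For the second bound, Lemma A.2(c) lets us take $e_x=4H\epsilon_x\sqrt{1+\chi_x^2}$ in (6). Cauchy–Schwarz then bounds the regret of episode $k$ by $4H\sqrt{C_2\mathcal E_k}$. Sum over $k$ and apply Lemma A.4. ∎

## B Proofs of Results in Constrained RMDPs

This section proves Theorem 5.4.

**The $\chi^2$ setting.** The constraint gives $\Xi\le C_{vr}\rho H$, so Theorem 5.2 applies.

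For Remark 5.6, note that $q_x/d_x$ at step $h$ is a nominal conditional expectation of the path likelihood ratio. That ratio has second moment at most $(1+\rho)^{h-1}$. Jensen's inequality gives $C_2\le H(1+\rho)^H$.

**The KL setting.** Data processing and Lemma E.1 give $\sqrt{W_x(s')}\le\sqrt{P_x(s')}+\sqrt{\rho\wedge1}$. Therefore
$$W_x/P_x\le\kappa:=2+2(\rho\wedge1)/C_{MP}.$$
Suppose first that $\rho H\le1$. Lemma E.3 gives $\chi^2(W_x\|P_x)\lesssim\kappa\rho$. Thus $\Xi\lesssim C_{vr}(\rho H+\rho^2H/C_{MP})$, and Theorem 5.2 applies.

Now suppose $\rho H>1$. For $u=F_{P_x}(t)>0$ and $v=F_{W_x}(t)$, we have $v\le\kappa u$ and $\mathrm{kl}(v\|u)\le\rho$. If $v\le\frac{1+\rho}{2+\rho}$, then
$$v\sqrt{(1-u)/u}\le\sqrt{\kappa v}\le\sqrt{(2+\rho)\kappa\,v(1-v)}.$$
Otherwise, $\rho\ge v\ln(1/u)-\ln2$ implies $1/u\le e^{2+\rho}$. Lemma E.1 also gives $\sqrt{1-u}\le\sqrt{1-v}+\sqrt{\rho\wedge1}$. Hence
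$$v\sqrt{(1-u)/u}\le\sqrt{\kappa v(1-v)}+\sqrt{e^{2+\rho}(\rho\wedge1)}.$$
Since $(2+\rho)\kappa\lesssim1+\rho/C_{MP}$ and $e^\rho(\rho\wedge1)\le2(e^\rho-1)$, integration yields
$$\Phi_x^2\lesssim(1+\rho/C_{MP})J(W_x)^2+(e^\rho-1)H^2.$$
Lemma A.5 now gives (8) with $\Lambda=\Gamma C_{vr}$, and Lemma A.6 applies.

**The TV setting.** The adversary may move a fraction $\rho$ of the mass to a minimizer of $V$. Thus $\sigma_P(V)\le\rho\min V+(1-\rho)\max V$. By induction, all spans are at most $B=H\wedge\rho^{-1}$. In particular,
$$\sum_xq_x\mathrm{TV}(W_x,P_x)\le2H/B.\tag{9}$$
Take $\Phi_x=J(P_x)$. For $V$ of span at most $B$,
$$\mathrm{Var}_P(V)\le P(V-WV)^2\le\mathrm{Var}_W(V)+B^2\,\mathrm{TV}(W,P).$$
Lemmas E.2 and A.5, together with (9), give (8) with $\Lambda=C_{vr}B/H$. Apply Lemma A.6. ∎

## C Proofs of Results in Regularized RMDPs

This section proves Theorem 5.7. The identity in (7) holds for every deterministic policy, so
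$$\sum_xq_xD_f(W_x\|P_x)\le H/\beta.\tag{10}$$

**The $\chi^2$ setting.** By (10), $\Xi\le C_{vr}H/\beta$. Apply Theorem 5.2.

**The KL setting.** Fix a deterministic $\pi$. By the Gibbs variational formula, on the support of $P_x$,
$$w_x(s'):=\frac{W_x(s')}{P_x(s')}=\exp\frac{V_h^\pi(s)-r_x-V_{h+1}^\pi(s')}\beta\le e^{(H-h)/\beta}.$$
We claim that, whenever $q_x>0$,
$$(q_x/d_x)\,w_x(s')\le C_{vr}e^{H/(2\beta)}.\tag{11}$$
This is immediate for $h\ge H/2$. For $h<H/2$, the likelihood ratio of a path $(s_1,\dots,s_{h+1})$ telescopes to
$$\exp\frac{V_1^\pi(s_1)-\sum_{j\le h}r_{(j,s_j,\pi_j(s_j))}-V_{h+1}^\pi(s_{h+1})}\beta.$$
Among paths ending at $s'$, these ratios differ by a factor of at most $e^{h/\beta}$. The left side of (11) is a weighted average of such ratios. So is the visitation ratio of $s'$ at step $h+1$, which is at most $C_{vr}$. This proves (11).

Apply Lemma E.3 with $\kappa=C_{vr}e^{H/(2\beta)}d_x/q_x\ge e^{H/(2\beta)}$. It gives
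$$\frac{q_x}{d_x}\chi^2(W_x\|P_x)\le8C_{vr}e^{H/(2\beta)}\,\frac\beta H\,\mathrm{KL}(W_x\|P_x).$$
By (10), $\Xi\le8C_{vr}e^{H/(2\beta)}$. Apply Theorem 5.2.

**The TV setting.** Since $\sigma_P(V)\le\min V+\beta$, all spans are at most $B=H\wedge(1+\beta)$. Inequality (9) follows from (10) and $\mathrm{TV}\le1$. The rest is as in Appendix B. ∎

## D Proofs of Results in Lower Bounds

### D.1 The Hard Instances

The states are a hub $s_1$, an idle state $s_{\rm z}$, two absorbing states $s_{\rm g}$ and $s_{\rm b}$, and a complete binary tree with $D=\lfloor\log_2(S-3)\rfloor$ levels. Any remaining states are unreachable. Unspecified transitions are self-loops, and unspecified rewards are zero.

Choose positive integers $T_1,T,\ell,\tau$ with
$$T_1+1+2T+\ell(\tau+D+1)\le H.$$
Choose also $\gamma_1,\dots,\gamma_{T_1}\in(0,1]$, $p\in(0,1/4]$ and $\eta\in(0,1]$. An episode has four phases.

1. **Entry.** At step $h\le T_1$, the process stays at the hub with probability $\gamma_h$ and otherwise moves to $s_{\rm g}$. At step $T_1+1$, it stays at the hub or moves to $s_{\rm b}$, each with probability $1/2$.
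2. **First payment.** For the next $T$ steps, $s_{\rm b}$ and $s_{\rm g}$ pay one per step.
3. **Tests.** There are $\ell$ consecutive stages, each of length $\tau+D+1$.
   - The agent leaves the hub for the root at one of the first $\tau$ steps of the stage. Action 1 leaves, the other actions wait, and departure is forced at step $\tau$.
   - It then descends deterministically. Action 1 goes left and the other actions go right.
   - An action at a leaf either fails, leading to $s_{\rm b}$, or leads to $s_{\rm z}$. At the last step of the stage, $s_{\rm z}$ returns to the hub.
4. **Second payment.** In the last $T$ steps, the hub and $s_{\rm g}$ pay one per step.

An *arm* of a stage consists of a departure time, a leaf and an action. There are $N=\tau2^{D-1}A\ge\max\{2,\tau SA/10\}$ arms. In stage $j$, one unknown arm $I_j$ fails with probability $p$. The others fail with probability $(1+\eta)p$.

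KL and $\chi^2$ adversaries preserve supports, so deterministic transitions are not perturbed. Let $\phi(p',v)$ be the robust expectation of a variable that equals $0$ with probability $p'$ and $v$ otherwise.

**Lemma D.1.** Suppose that the following conditions hold.

- (H1) We have $2/C\le\prod_h\gamma_h\le6/C$. Under the worst-case kernel of an optimal policy, the first $T_1$ transitions all stay at the hub with probability at least $1/9$.
- (H2) For $p'\in[p,2p]$ and $v\in[\frac{\ell+1}{2\ell}T,T]$, the worst-case failure probability in $\phi(p',v)$ is at most $1/(2\ell)$, and $-p\,\partial_{p'}\phi(p',v)\ge\lambda>0$.

Set $\eta=1\wedge\sqrt{CN/(32Kp)}$. Then every instance has $C_{vr}\le C$. For every algorithm, some choice of $I_1,\dots,I_\ell$ gives
$$\mathbb E[\mathrm{Regret}(K)]\gtrsim\ell\lambda\min\big\{K,\ \sqrt{C\tau SAK/p}\big\}.\tag{12}$$

*Proof.* **Values.** Let $\xi_j^\pi(i)$ be the probability that $\pi$ chooses arm $i$ when it starts stage $j$ at the hub. Let $v_j^\pi$ be its value there. Then $v^\pi_{\ell+1}=T$ and
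$$v_j^\pi=\xi_j^\pi(I_j)\,\phi(p,v_{j+1}^\pi)+\big(1-\xi_j^\pi(I_j)\big)\,\phi\big((1+\eta)p,v^\pi_{j+1}\big).$$
Backward induction with (H2) gives $v_{j+1}^\pi-T/(2\ell)\le v_j^\pi<T$. Thus every continuation value $v^\pi_{j+1}$ lies in the range of (H2).

**Visitation ratio.** Since $\sigma_P(V)\le PV$, an adversary facing two successors with different values never lowers the probability of the worse one. During entry, the hub is worse than $s_{\rm g}$, whose value is $2T$. At the split it is worse than $s_{\rm b}$, whose value is $T$. During tests, $s_{\rm b}$ is the worse successor.

It follows that $s_{\rm g}$ has visitation ratio at most one. The hub during entry, and $s_{\rm b}$ afterward, have nominal probability at least $1/C$. Every path to any other state has likelihood ratio at most $2/\prod_h\gamma_h\le C$. Hence $C_{vr}\le C$.

**Regret of a policy.** If $W$ attains $\sigma_P(V)$, then
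$$\sigma_P(V)-\sigma_P(V')\ge W(V-V').\tag{13}$$
Together with (H2), this gives
$$v_j^*-v_j^\pi\ge\Big(1-\frac1{2\ell}\Big)(v_{j+1}^*-v_{j+1}^\pi)+\eta\lambda\big(1-\xi_j^\pi(I_j)\big).$$
Unroll this recursion, using $(1-\frac1{2\ell})^\ell\ge\frac12$. Applying (13) to the split loses a factor of at most $2$, and applying it to the first $T_1$ steps loses at most $9$. Therefore
$$V_1^*(s_1)-V_1^\pi(s_1)\ge\frac{\eta\lambda}{36}\sum_{j=1}^\ell\big(1-\xi_j^\pi(I_j)\big).\tag{14}$$

**Information.** Draw the $I_j$ independently and uniformly. Fix $j$ and the other indices. Let $\mathbb P_i$ be the law of the interaction when $I_j=i$. Let $\mathbb P_0$ be the law when every arm of stage $j$ fails with probability $(1+\eta)p$. Put $y_i=\frac1K\sum_k\xi_j^{\pi^k}(i)$, so that $\sum_iy_i=1$.

An episode starts stage $j$ at the hub with probability at most $3/C$. Also, $\mathrm{kl}((1+\eta)p\|p)\le p\eta^2/(1-p)\le\frac43p\eta^2$. The chain rule gives
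$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{4Kp\eta^2}{C}\,\mathbb E_0[y_i].$$
By Pinsker's and Jensen's inequalities,
$$\frac1N\sum_i\mathbb E_i[y_i]\le\frac1N+\sqrt{\frac{2Kp\eta^2}{CN}}\le\frac34.$$
By (14), the regret averaged over the instances is at least $K\ell\eta\lambda/144$. This proves (12). ∎

In the next three cases we take $T_1=T=\lfloor H/5\rfloor$. Let $\ell_0=\lfloor T/(2D+2)\rfloor$. Our assumptions give $T\ge9$, $\ell_0\ge1$ and $\ell_0\gtrsim H/\ln S$. For $1\le\ell\le\ell_0$, we take $\tau=\lfloor T/\ell\rfloor-D-1\ge T/(4\ell)$.

### D.2 Proof of Theorem 5.5

In a CRMDP, $\phi(p',v)=(1-y(p'))v$, where $y(p')$ is the largest feasible failure probability.

**For $\chi^2$ divergence.** Take $\gamma_h=(2/C)^{1/T}\ge1/(1+\rho)$. Staying at the hub with certainty has divergence $1/\gamma_h-1\le\rho$, so (H1) holds.

Take $\ell=\ell_0$ and $p=1/(32\ell(1+\rho\ell))$. For $p'\in[p,2p]$,
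$$y(p')=p'+\sqrt{\rho p'(1-p')}\le\frac1{16\ell}+\frac1{4\ell},\qquad y'(p')\ge1+\tfrac14\sqrt{\rho/p}.$$
Thus (H2) holds with $\lambda\gtrsim T(p+\sqrt{\rho p})\gtrsim T/\ell$. Moreover, $\tau/p\gtrsim T(1+\rho\ell)\gtrsim H\Gamma/\ln S$. The claim follows from (12).

**For KL divergence.** Write $\ln(C/2)=j\rho+z$, where $j$ is an integer and $0\le z<\rho$. Use $\gamma_h=e^{-\rho}$ at $j$ steps. If $z>1$, use $\gamma_h=e^{-z}$ at one more step. Set the remaining $\gamma_h$ to one. This uses at most $T$ steps, and the product lies in $[2/C,2e/C]$. Staying with certainty is feasible at each step, so (H1) holds.

Take $p=2C_{MP}$ and $\ell=\min\{\ell_0,\,1\vee\lfloor1/(6\rho)\rfloor\}$. The hypothesis gives $p\le e^{-2\rho}/8$ and $p\le\rho/8$. Every positive entry probability is at least $\min\{e^{-\rho},(\rho\wedge1)/2\}$, so Assumption 5.3 holds.

For $p'\in[p,2p]$, we have $\mathrm{kl}(\frac12\|p')>\frac12\ln\frac1{8p}\ge\rho$. Thus $y=y(p')<1/2$ and $\mathrm{kl}(y\|p')=\rho$. Lemma E.1 also gives $y\le(\sqrt{p'}+\sqrt\rho)^2\le3\rho$. Hence $y\le1/(2\ell)$.

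Put $\omega=\partial_y\mathrm{kl}(y\|p')=\ln\frac{y(1-p')}{p'(1-y)}\le\ln(1/p)$. Convexity in $y$ gives $\rho\le(y-p')\omega$. Implicit differentiation then yields
$$y'(p')=\frac{y-p'}{p'(1-p')\omega}\ge\frac{\rho}{2p\ln^2(1/p)}.$$
So (H2) holds with $\lambda\gtrsim H\rho/\ln^2(1/p)$.

Let $\mu=1\wedge\rho H$. Then $\rho\ell\gtrsim\mu/\ln S$, and the hypothesis on $C_{MP}$ gives $\Gamma\asymp\rho\mu/p$. By (12),
$$\mathbb E[\mathrm{Regret}(K)]\gtrsim\frac{\min\{\mu HK,\ \sqrt{\Gamma CSAH^3K}\}}{\ln S\,\ln^2(1/p)}.$$
If $\mu=1$, this is the claim. Otherwise, $K\ge CSA/C_{MP}$ makes the second term in the minimum at most a constant times the first, and the claim again follows. ∎

### D.3 Proof of Theorem 5.8

We take $\ell=1$, so (H2) concerns only $v=T$.

**For $\chi^2$ divergence.** If $C\le6$, set every $\gamma_h=1$, and (H1) holds. Otherwise $3<C/2\le e^{T/(4\beta)}$, so $\beta<T/4$. Set $\gamma_h=\gamma=(2/C)^{1/T}$.

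Staying with certainty costs $\beta(1/\gamma-1)\le1/4$ per step. Thus the hub has value at most $5T/4$ during entry. The adversary's objective is convex in its probability of staying. Its derivative at one is at most
$$-3T/4+2\beta/\gamma\le-3T/4+2\beta+1/2<0.$$
So the adversary stays with certainty, and (H1) holds.

Take $p=1/(8(1+T/\beta))$. For $p'\in[p,2p]$, the worst-case failure probability is $p'+p'(1-p')T/(2\beta)\le1/4$, and
$$\phi(p',T)=(1-p')T-\frac{p'(1-p')T^2}{4\beta}.$$
Hence $-\partial_{p'}\phi\ge T+T^2/(8\beta)$, and (H2) holds with $\lambda=T/64$. Since $\tau/p\gtrsim H\Gamma$, (12) gives the claim.

**For KL divergence.** Take
$$T_1=1,\qquad\gamma_1=\frac2C,\qquad\tau=\Big\lfloor\beta\wedge\frac H4\Big\rfloor,\qquad T=\Big\lfloor\frac{H-\tau-D-3}2\Big\rfloor,\qquad p=\frac{e^{-T/\beta}}4.$$
Our assumptions imply $T\ge H/4$ and $T\ge H/2-2\beta$. After the first step, the hub has value at most $T$ and $s_{\rm g}$ has value $2T$. By the Gibbs formula, the worst-case probability of staying is at least
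$$\frac{\gamma_1}{\gamma_1+e^{-T/\beta}}\ge\frac1{1+e^2}>\frac19.$$
This proves (H1).

For $p'\in[p,2p]$, we have $\phi(p',T)=-\beta\ln(p'+4p(1-p'))$. The worst-case failure probability is $p'/(p'+4p(1-p'))\le1/2$. Also,
$$-p\,\partial_{p'}\phi\ge\beta(1-e^{-T/\beta})/6\gtrsim\beta\wedge H.$$
Thus (H2) holds with $\lambda\gtrsim\beta\wedge H$. Moreover, $\tau\gtrsim\beta\wedge H$ and $1/p\gtrsim\Gamma$. Inequality (12) gives
$$\mathbb E[\mathrm{Regret}(K)]\gtrsim(1+H/\beta)^{-3/2}\,\mathcal R.$$
Since $H/\beta=2\ln\Gamma$, this is the claim. ∎

## E Auxiliary Lemmas

**Lemma E.1.** For $u,v\in[0,1]$, we have $(\theta(v)-\theta(u))^2\le\mathrm{kl}(v\|u)$. Consequently:

- Both $|\sqrt v-\sqrt u|$ and $|\sqrt{1-v}-\sqrt{1-u}|$ are at most $\sqrt{1\wedge\mathrm{kl}(v\|u)}$.
- If $\widehat u$ is the mean of $m$ independent Bernoulli$(u)$ variables and $y>0$, then each of the events $\pm(\theta(\widehat u)-\theta(u))\ge y$ has probability at most $e^{-my^2}$.

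*Proof.* Jensen's inequality gives
$$\mathrm{kl}(v\|u)\ge-2\ln\big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\big)=-2\ln\cos(\theta(v)-\theta(u)).$$
Now use $\cos y\le e^{-y^2/2}$ on $[-\pi/2,\pi/2]$. The first consequence holds because sine and cosine are 1-Lipschitz. The second follows from the Chernoff bound $\Pr(\widehat u\ge v)\le e^{-m\,\mathrm{kl}(v\|u)}$ for $v\ge u$, and from its lower-tail counterpart. ∎

**Lemma E.2.** For $V:\mathcal S\to[0,H]$, we have $J(W)\le2+\sqrt{2\ln H\cdot\mathrm{Var}_W(V)}$.

*Proof.* Put $g(y)=W(|V-WV|\ge y)$. Then $F_W(t)(1-F_W(t))\le g(|t-WV|)$. By Cauchy–Schwarz,
$$J(W)\le2\int_0^H\sqrt{g(y)}\,dy\le2+2\Big(\int_1^H\frac{dy}y\int_0^\infty y\,g(y)\,dy\Big)^{1/2}.$$
The last integral equals $\mathrm{Var}_W(V)/2$. ∎

**Lemma E.3.** If $W\le\kappa P$, then $\chi^2(W\|P)\le\frac{4\kappa}{\ln(2\kappa)}\mathrm{KL}(W\|P)$.

*Proof.* For $0\le w\le\kappa$, Taylor's formula gives
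$$w\ln w-w+1=(w-1)^2\int_0^1\frac{1-t}{1+t(w-1)}\,dt\ge\frac{(w-1)^2}2\int_0^{1/2}\frac{dt}{1+t\kappa}=(w-1)^2\,\frac{\ln(1+\kappa/2)}{2\kappa}.$$
Use $1+\kappa/2\ge\sqrt{2\kappa}$, set $w=W/P$, and take expectations under $P$. ∎
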